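# SLOW ENTROPY AND CONSISTENT ESTIMATION OF THE INTENSITY OF A POISSON PROCESS WITH A TREND

Claude

*Autonomous unpublished manuscript*

**Abstract.** One realization of a Poisson process is observed in $[0,n]$. Its intensity is the sum of a known trend $ag(s)$ and a bounded component read along a random orbit of a known measure-preserving flow. Here $g$ increases to infinity and $\int_1^\infty ds/g=\infty$. A rotation of the circle gives the cyclic model. We prove that all such components can be estimated consistently over the window, in mean square with weight $1/g$, if and only if the flow has zero slow entropy at the scale $\int_1^n ds/g$. For these flows we also construct a consistent estimator at each point. For any flow and component, the least error of sequential estimation, divided by $2a$, tends to the slow entropy of the component as $a\downarrow0$. For the linear trend we obtain two more results. For unipotent flows on quotients of simple Lie groups, we find this error at every slope, and the critical slope for consistency. Estimators linear in the data can be mean-square consistent at a point exactly when the spectral measure is carried by a set of logarithmic capacity zero.

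*2020 Mathematics Subject Classification:* 60G55, 62G05, 62M20, 37A35, 37A17.

*Key words and phrases:* Poisson process, intensity function, linear trend, consistency, slow entropy, unipotent flow.

## 1. INTRODUCTION

Let a Poisson process $N$ on $[0,\infty)$ have intensity
$$\lambda(s)=\lambda_c(s)+a\,g(s),\qquad a>0,\tag{1}$$
and let one realization of it be recorded on $[0,n]$. For $g(s)=s$ and $\lambda_c$ periodic with known period, Mangku, Siswadi and Budiarti [15], extending [10], proved the consistency of a kernel-type estimator that gives the $k$-th cycle the weight $1/k$. Periodicity serves there as a substitute for repeated realizations. We ask which other structures can take its place, and how much is lost when the structure is too weak.

We describe the structure by a measurable flow $(T_s)_{s\in\mathbb R}$ on a standard probability space $(\Omega,\mu)$, preserving $\mu$, and put
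$$\lambda_c(s)=F(T_sx).\tag{2}$$
The starting point $x$ has law $\mu$ and is not observed. Given $x$, the process $N$ is Poisson with intensity (1). The function $F$ belongs to the class $\mathcal F$ of measurable functions $\Omega\to[0,B]$. Its mean and variance are denoted by $\theta$ and $\sigma^2$. A rotation of the circle gives a cyclic component with known period and random phase. Since the flow is arbitrary, (2) covers all bounded nonnegative measurable stationary components.

Throughout, $g\ge0$ is nondecreasing, $g(1)>0$, $g(s)\to\infty$, and
$$L_n:=\int_1^n\frac{ds}{g(s)}\to\infty .\tag{3}$$
For the linear trend, $L_n=\ln n$. If (3) fails, any two bounded components give equivalent laws on $[1,\infty)$.

Without a trend, cyclic intensities were estimated in [11], and finite sums of sinusoids in [21] and [5]. For stationary noise, the connection with dynamics goes back to Furstenberg [8], who showed that a signal of zero entropy can be filtered from independent, identically distributed noise. Lev, Peled and Peres [14] and McGoff and Nobel [16] gave further conditions for recovery in noise of constant level. In (1) the noise grows without bound, and zero entropy is no longer enough. We show that the relevant invariant is the slow entropy of Katok and Thouvenot [13] (see also [7]), and that its exact value is determined by the estimation error.

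Several ideas in the proofs are borrowed. The relation between Poisson likelihoods and sequential errors is classical (cf. [1]). Mixing over a net is the method of Yang and Barron [23], and Lemma 4 is a form of channel resolvability [9]. Theorem 2 is a dynamical analogue of the relation between estimation error and information dimension [22]. Transitions like the one in Theorem 3 are known in sparse estimation [17]. The polynomial slow entropy of unipotent flows was computed in [12]. We need a stronger lower bound, which we derive from Ratner's theorem [20].

Unlike [15], we assume that $\lambda_c$ is bounded, and all probabilities include the randomness of $x$. The flow, $g$ and $B$ are known. Estimators may depend on $a$ and $F$ unless the contrary is stated. We make no claim about computational cost.

## 2. Construction of the estimators and results

An *estimator* is a measurable function $v_n(s)\in[0,B]$ of $s$ and $N|_{[0,n]}$. It is *sequential* if it is predictable, so that $v_n(s)$ uses only the points before $s$. Its error is
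$$\mathcal E_n=\|v_n-\lambda_c\|_n^2,\qquad\text{where}\quad\|f\|_n^2=\frac1{L_n}\int_1^n f(s)^2\,\frac{ds}{g(s)} .$$
For $g(s)=s$, these are the harmonic weights of [15]. We call $v_n$ *consistent on the window* if $\mathcal E_n\to0$ in probability. The least sequential error is
$$e(a)=\inf\{c:\ \mathbf P(\mathcal E_n>c)\to0\text{ for some sequential estimators }v_n\}.$$

A *list* is a finite set $\mathcal U$ of nonrandom measurable functions with values in $[0,B]$. For $m\ge1$ put
$$D_n(m)=\inf_{|\mathcal U|\le m}\ \mathbf E\min_{f\in\mathcal U}\frac1n\int_0^n(\lambda_c-f)^2\,ds,$$
and, with $\inf\emptyset=\infty$,
$$h(F)=\inf\{\kappa>0: D_n(e^{\kappa L_n})\to0\},\qquad h_*(F)=\sup\{\kappa\ge0: D_n(e^{\kappa L_n})\to\sigma^2\}.$$
Thus $h$ measures how many functions are needed to approximate $\lambda_c$, and $h_*$ how many are needed to do better than the constant $\theta$. Neither changes when $F$ is multiplied by a positive constant. By stationarity, $\sqrt{D_n(m)}$ is a 1-Lipschitz function of $F\in L^2(\mu)$.

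If $F$ takes finitely many values, the squared distance between two paths is comparable to their Hamming distance. Hence $\sup_Fh(F)$ is the upper slow entropy of the flow in the sense of [13], for the scale $e^{\kappa L_n}$. For the linear trend this is the polynomial scale $n^\kappa$.

We now construct the estimators. Given a list $\mathcal U$, put
$$W_f(I)=\exp\Big\{\int_I\ln(f+ag)\,dN-\int_If\,ds\Big\},$$
and define, for $1\le t\le n$,
$$\hat\lambda_{c,n}(t)=\frac{\sum_{f\in\mathcal U}f(t)W_f((1,t))}{\sum_{f\in\mathcal U}W_f((1,t))},\qquad \check\lambda_{c,n}(t)=\frac{\sum_{f\in\mathcal U}f(t)W_f((t,n])}{\sum_{f\in\mathcal U}W_f((t,n])}.\tag{4}$$
The first estimator is sequential. The second runs backwards in time.

To estimate $\lambda_c$ at a given point $s\ge0$, we move that point to a typical place in the window. Let $t_0=\max(s,1)\le t\le n$. Shift the points of $N$ in $(s,n-t+s]$ to the right by $t-s$. Add an independent Poisson process of intensity $a\{g(r)-g(r-t+s)\}$, $r\in(t,n]$, and call the result $N^{s,t}$. Since $T_{s-t}x$ has law $\mu$,
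$$(\lambda_c(s),N^{s,t})\ \overset d=\ (\lambda_c(t),N|_{(t,n]}).\tag{5}$$
We apply the backward estimator to $N^{s,t}$, and average over the added points and over $t$:
$$\tilde\lambda_{c,n}(s)=\frac1{L_n-L_{t_0}}\int_{t_0}^n\mathbf E\big[\check\lambda_{c,n}(t;N^{s,t})\,\big|\,N\big]\frac{dt}{g(t)}.\tag{6}$$

**Lemma 1.** *Both estimators in (4) satisfy*
$$\mathcal E_n\le\frac{2a\ln|\mathcal U|}{L_n}+\min_{f\in\mathcal U}\|f-\lambda_c\|_n^2+R_n,$$
*where $\mathbf E|R_n|\to0$ uniformly in $\mathcal U$, in $F$, and in $a$ in compact subsets of $(0,\infty)$. The mean squared error (MSE) of (6) is at most $L_n/(L_n-L_{t_0})$ times $\mathbf E\|\check\lambda_{c,n}-\lambda_c\|_n^2$.*

The first two theorems hold for every flow, ergodic or not.

**Theorem 1.** *For each $a>0$, the following are equivalent.*

*(i) $h(F)=0$ for all $F\in\mathcal F$.*

*(ii) For each $F\in\mathcal F$, some estimator, which may depend on $F$, is consistent on the window.*

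*(iii) There are lists $\mathcal U_n$, not depending on $F$, for which $\hat\lambda_{c,n}$ is consistent on the window for all $F\in\mathcal F$.*

*Under (i), the lists can be chosen so that the MSE of $\tilde\lambda_{c,n}(s)$ also tends to $0$ for every $s\ge0$ and every $F\in\mathcal F$. If in addition $g(s)=s$, both kinds of consistency are achieved by estimators that depend on neither $F$ nor $a$.*

We do not claim that (i) is necessary for consistency at a single point.

**Corollary 1.** *A flow satisfies the conditions of Theorem 1 for every trend $g$ allowed in Section 1 if and only if it has discrete spectrum, that is, its eigenfunctions span $L^2(\mu)$.*

Thus almost periodicity is exactly what withstands all these trends. A particular trend allows more. For $g(s)=s^b$ with $0<b<1$, every flow of finite polynomial slow entropy satisfies (i).

**Theorem 2.** *For every $F\in\mathcal F$, the ratio $e(a)/a$ is nonincreasing in $a$, and*
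$$\lim_{a\downarrow0}\frac{e(a)}{2a}=h(F)\in[0,\infty].$$
*Moreover, for each $a>0$, we have $e(a)=0$ if and only if $h(F)=0$.*

When $h_*=h$, the error can be found at every slope.

**Theorem 3.** *Suppose that the flow is ergodic and $\sigma^2>0$. Then*
$$\min\{\sigma^2,2ah_*(F)\}\le e(a)\le\min\{\sigma^2,2ah(F)\}.\tag{7}$$

*(a) If $\sigma^2<2ah_*(F)$, every estimator, sequential or not, has $\mathcal E_n\ge\sigma^2-o_P(1)$.*

*(b) If $h_*(F)=h(F)$ and $\sigma^2>2ah(F)$, some estimator is consistent on the window, and for each $s\ge0$ some estimator of $\lambda_c(s)$ has MSE tending to $0$.*

We verify this equality for a class of mixing flows, whose components have no nonconstant periodic part. Let $G$ be a connected noncompact simple Lie group with trivial centre. Let $\Gamma$ be a lattice in $G$, and let $\mu$ be the invariant probability on $\Omega=G/\Gamma$. Put $T_sx=u_sx$, where $u_s=\exp(sY)$, $Y\neq0$, and $\operatorname{ad}Y$ is nilpotent with Jordan blocks of sizes $j_1,j_2,\dots$. Set
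$$q=\sum_ij_i(j_i-1)/2 .$$

**Theorem 4.** *For such a flow, let $g(s)=s$, and let $F\in\mathcal F$ have $\sigma^2>0$. Then $h_*(F)=h(F)=q$, and*
$$e(a)=\min\{\sigma^2,2aq\}\qquad\text{for all }a>0.$$
*Put $a_c=\sigma^2/(2q)$.*

*(a) If $a<a_c$, then $\lambda_c$ can be estimated consistently on the window and at each point.*

*(b) If $a>a_c$, every estimator has $\mathcal E_n\ge\sigma^2-o_P(1)$.*

*(c) Suppose that $a>a_c$, that $F$ is continuous, and that the covariance function of $\lambda_c$ is $O(s^{-\alpha_0})$ for some $\alpha_0>0$. Then the law of $N$ on all of $[0,\infty)$ is equivalent to the Poisson law with intensity $\theta+as$, and $\lambda_c(s)$ has no consistent estimator at any point $s$.*

For a horocycle flow, $q=3$ and $a_c=\sigma^2/6$. In that case the assumptions on $F$ in (c) hold for smooth compactly supported $F$, by [19]. Consistency at $a=a_c$ is not decided here.

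Our last theorem determines the reach of kernel-type methods. Call an estimator of $\lambda_c(s)$ *linear* if it has the form $c_n+\int_0^nw_n\,dN$, with $c_n$ and $w_n$ nonrandom and $w_n$ bounded. The estimator of [15] is of this form. Define the spectral measure $\Sigma$ by $\mathbf E\lambda_c(s)\lambda_c(0)=\int e^{i\xi s}\,\Sigma(d\xi)$.

**Theorem 5.** *Let $g(s)=s$, and fix a flow, $F\in\mathcal F$, $a>0$ and $s\ge0$. There are linear estimators of $\lambda_c(s)$ with MSE tending to $0$ if and only if $\Sigma$ is carried by a Borel set of logarithmic capacity zero.*

For example, let $T_s(\xi,\phi)=(\xi,\phi+s\xi)$, where $\phi$ is uniform modulo $2\pi$ and $\xi=1+\sum_{k\ge1}\varepsilon_k2^{-k^2}$ with independent fair bits $\varepsilon_k$. The values of $\xi$ are covered by $\exp O(\sqrt{\ln n})$ intervals of length $n^{-2}$, so condition (i) of Theorem 1 holds. But the law of $\xi$ has finite logarithmic energy, since $\sum k^22^{-k}<\infty$. For $F=B(1+\cos\phi)/2$, the MSE of (6) therefore tends to $0$, while that of every linear estimator stays bounded away from $0$.

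## 3. Proofs of Theorems 1 and 2

For whichever data are under consideration, let $P_x$ be their law given $x$, and let $\bar P=\int P_x\,\mu(dx)$. Their *information density* is $\iota=\ln(dP_x/d\bar P)$, evaluated at the data. For $N|_{[0,n]}$ we write $\iota_n$. We use two elementary facts.

**(I1)** If $Q$ does not depend on $x$, then $\iota\le\ln(dP_x/dQ)+O_P(1)$.

**(I2)** If new data are produced from the old by a randomization not involving $x$, their information density satisfies $\iota'\le\iota+O_P(1)$.

Both follow from Markov's inequality, because $\mathbf E(dQ/d\bar P)\le1$ and $\mathbf Ee^{\iota'-\iota}\le1$.

On $[1,n]$, the function $1/g$ is almost everywhere a mixture of indicators of intervals $[1,r]$, with total mass at most $1/g(1)$. Hence
$$\int_1^rd(s)\,ds\le C\ \text{ for all }r\in[1,n]\quad\Longrightarrow\quad\int_1^nd(s)\frac{ds}{g(s)}\le\frac C{g(1)}.\tag{8}$$

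For a sequential estimator $v$, let $Q_v$ be the law of the point process with predictable intensity $ag+v$ after time $1$, and $ag+B$ on $[0,1]$. The proofs rest on the following three lemmas.

**Lemma 2.** (Likelihood and error) *Let $I\subset[0,n]$ be an interval. Let $v$ be a sequential estimator based on $N|_I$ and on a variable $V$ which, given $x$, is independent of $N|_I$. Then*
$$\ln\frac{dP_x}{dQ_v}(N|_I)=\frac1{2a}\int_{I\cap[1,n]}(v-\lambda_c)^2\frac{ds}g+R,\qquad\mathbf E|R|=o(L_n),$$
*uniformly in $I,v,F$ and locally uniformly in $a$.*

*If $v(s)$ is the conditional mean of $\lambda_c(s)$ given $V$ and the points of $N|_I$ before $s$, then $Q_v$ may be replaced by the conditional law of $N|_I$ given $V$. If $I\subset[1,n]$, both statements also hold with time reversed.*

**Lemma 3.** (Removal of the weights) *Let $D_n^g(m)=\inf_{|\mathcal U|\le m}\mathbf E\min_{f\in\mathcal U}\|f-\lambda_c\|_n^2$. Then*
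$$h(F)=\inf\{\kappa>0:D_n^g(e^{\kappa L_n})\to0\}.$$

**Lemma 4.** (From estimators to lists) *Let $b_n\to\infty$ and $0\le\kappa<\kappa'$. Suppose that data $\mathsf Y_n$ and laws $Q_n$, not depending on $x$, satisfy $\mathbf P(\ln(dP_x/dQ_n)>\kappa b_n)\to0$. Let $\varphi_n$ be uniformly bounded measurable functions. Then there are at most $e^{\kappa'b_n}$ nonrandom values $y_j$ such that*
$$\mathbf E\min_j\varphi_n(x,y_j)\le\mathbf E\varphi_n(x,\mathsf Y_n)+o(1).$$

### Proof of Lemma 2

On $I\cap[0,1]$, every mixture of the laws $P_x$ has a density $Z\le e^B$ with respect to the Poisson law of intensity $ag+B$. Under that mixture, $\mathbf E(1/Z)\le1$, so $\mathbf E|\ln Z|\le B+1$. Thus $[0,1]$ contributes a term bounded in $L^1$ to either statement, and we may treat only $I\cap[1,n]$.

Put $\lambda'=ag+v$ and $\ell(y,z)=y\ln(y/z)-y+z$. By the likelihood formula for point processes [3, Chapter VI], the log-likelihood ratio equals
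$$\int\ell(\lambda,\lambda')\,ds+\int\ln(\lambda/\lambda')\,(dN-\lambda\,ds).$$
The second term has mean zero and variance $O(L_n)$, since
$$\lambda\ln^2(\lambda/\lambda')\le(ag+B)B^2/(ag)^2 .$$
By Taylor's formula, $\ell(\lambda,\lambda')=(v-\lambda_c)^2/(2\zeta)$ for some $\zeta\in[ag,ag+B]$. This differs from $(v-\lambda_c)^2/(2ag)$ by at most $B^3/(2a^2g^2)$. Since $g\to\infty$, we have $\int_1^ng^{-2}ds=o(L_n)$. This proves the first statement.

The second holds because the predictable intensity of a mixture of Poisson laws is the posterior mean of their intensities [3]. Neither calculation depends on the direction of time. ∎

### Proof of Lemma 3

Given a list, let $f^x$ be its best element for $x$, and put $d(s)=\mathbf E(\lambda_c(s)-f^x(s))^2$. Fix $\eta>0$.

First take a list on $[0,(1+\eta)n]$. For $0\le t\le\eta n$, stationarity shows that the shifted list $\{f(t+\cdot)\}$ has weighted error at most $L_n^{-1}\int_1^nd(t+s)\,ds/g(s)$. Averaging over $t$ gives
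$$D_n^g(m)\le(1+\eta^{-1})\,D_{(1+\eta)n}(m).$$
Since $g$ is nondecreasing, $L_{(1+\eta)n}\le(1+\eta+o(1))L_n$.

Next take a list of at most $m$ functions on $[1,n]$, and let $k+1<n$. By stationarity, the integral of $d$ over any subinterval of length $k$ is at least $kD_k(m)$. Therefore $\int_1^rd\,ds\ge D_k(m)(r-1-k)_+$. Applying (8) to $D_k(m)\mathbf 1_{[k+1,n]}-d$, we get
$$(L_n-L_{k+1})\,D_k(m)\le L_n\,D^g_n(m).$$
Given $k$, choose $n$ so that $L_n=(1+\eta)L_{k+1}$, and note that $L_{k+1}\sim L_k$.

The two inequalities show that each of the two exponents is at most $1+\eta$ times the other. Let $\eta\downarrow0$. ∎

### Proof of Lemma 4

Draw $m=\lfloor e^{\kappa'b_n}\rfloor$ values $y_j$ from $Q_n$, independently of each other and of $x$. Put $Z_x=dP_x/dQ_n$, and accept $y_j$ with probability
$$e^{-\kappa b_n}Z_x(y_j)\,\mathbf 1\{Z_x(y_j)\le e^{\kappa b_n}\}.$$
By assumption, $p_x=P_x(Z_x\le e^{\kappa b_n})$ tends to $1$ in probability. Given $x$, no value is accepted with probability at most $\exp(-mp_xe^{-\kappa b_n})$. The first accepted value, if there is one, has a law within total variation distance $1-p_x$ of $P_x$. So the required inequality holds on average over the $y_j$, and hence for some choice of them. ∎

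### Proof of Lemma 1

On $(1,n]$, the mixture $Q=|\mathcal U|^{-1}\sum_fQ_f$ has intensity $ag+\hat\lambda_{c,n}$. Read backwards, it has intensity $ag+\check\lambda_{c,n}$. If $f^x$ is the best element of the list, then
$$\ln\frac{dP_x}{dQ}\le\ln|\mathcal U|+\ln\frac{dP_x}{dQ_{f^x}}.$$
Apply Lemma 2 to both sides, with $V=x$ on the right. The assertion about (6) follows from (5) and Jensen's inequality. ∎

### Proof of Theorem 2

Let $v^*(s)=\mathbf E[\lambda_c(s)\mid N|_{[0,s)}]$. By Lemma 2, its error is $2a\iota_n/L_n+o_P(1)$. By Lemma 2 and (I1), every sequential estimator has error at least $2a\iota_n/L_n-o_P(1)$. Hence
$$\frac{e(a)}{2a}=\inf\{\kappa:\mathbf P(\iota_n>\kappa L_n)\to0\}.\tag{9}$$
A larger slope is obtained by adding independent Poisson points. So (I2) shows that $e(a)/a$ is nonincreasing. Lemmas 1 and 3 give $e(a)\le2ah(F)$.

Let $c>e(a)$. Apply Lemma 4 with $Q_n=\bar P$ and with $\varphi_n$ the error of $v^*$. By (9),
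$$\limsup_nD_n^g\big(e^{cL_n/(2a)}\big)\le c.\tag{10}$$
If $\kappa>\sup_ae(a)/(2a)$, we may take $c=2a\kappa$ for every $a$. Letting $a\downarrow0$ gives $D_n^g(e^{\kappa L_n})\to0$, so $h(F)\le\kappa$ by Lemma 3. This proves the limit formula.

Finally, if $e(a)=0$ for one $a$, then (10) holds for all $c>0$. Since $D_n^g(m)$ decreases in $m$, it follows that $h(F)=0$. ∎

### Proof of Theorem 1

Assume (i), and let $(F_j)$ be dense in $\mathcal F$ for the norm of $L^2(\mu)$. Fix $J$. By Lemma 3, for all large $n$ there is a list of size at most $Je^{L_n/J}$ whose mean weighted error is at most $1/J$ for each of $F_1,\dots,F_J$. Letting $J$ grow slowly with $n$, and using stationarity and density, we obtain lists such that
$$\ln|\mathcal U_n|=o(L_n),\qquad\mathbf E\min_{f\in\mathcal U_n}\|f-\lambda_c\|_n^2\to0\quad\text{for every }F\in\mathcal F.$$
Lemma 1 now gives (iii) and the assertion about (6). Clearly (iii) implies (ii).

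Assume (ii), and apply it to $\delta F$, where $0<\delta<1$. For this component, Lemma 2 with $v=0$ bounds the log-likelihood ratio by $\{\delta^2B^2/(2a)+o_P(1)\}L_n$. Lemma 4, applied to the error of the consistent estimator, and Lemma 3 give
$$h(F)=h(\delta F)\le\delta^2B^2/(2a).$$
Letting $\delta\downarrow0$ proves (i).

It remains to treat an unknown slope when $g(s)=s$. The estimator $\hat a_n=2N([0,n])/n^2$ of [15] has bias and standard deviation $O(1/n)$. Round it to a positive multiple of $1/n$, as in Le Cam's discretization device. Use this value in (4) and (6), computed on the shorter window $[0,k]$, where $k=n/\ln n$. Set the estimator equal to $0$ on $(k,n]$, whose weight tends to $0$.

If $a'$ is nonrandom and $|a'-a|\le C/n$, the squared Hellinger distance between the laws of $(x,N|_{[0,k]})$ under $a$ and $a'$ is at most
$$\int_0^k\frac{(a'-a)^2s^2}{as}\,ds\to0.$$
By the uniformity in Lemma 1, the estimators computed with $a'$ are therefore consistent under $a$. For large $C$, the rounded estimate takes one of at most $2C+1$ such values with probability close to $1$. A union bound gives consistency, and boundedness gives convergence of the MSE. ∎

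### Proof of Corollary 1

This adapts Ferenczi's characterization of bounded complexity [7]. Suppose that the spectrum is discrete. Approximate $F$ by a finite sum of eigenfunctions, and quantize their values at $x$. This gives $\sup_nD_n(m)\to0$ as $m\to\infty$, so $h(F)=0$ for every $g$.

Suppose that it is not discrete. The projection onto the span of the eigenfunctions is a conditional expectation. Hence there is $F\in\mathcal F$ with $\sigma^2>0$ and $F-\theta$ orthogonal to that span. By Wiener's lemma, its covariance function $r$ satisfies
$$\delta_n^2:=n^{-2}\int_0^n\!\!\int_0^nr(s-t)^2\,ds\,dt\to0.$$
A list of $m$ functions partitions $\Omega$ according to the best element. The conditional expectation $\Pi$ for this partition has rank at most $m$. The Cauchy–Schwarz inequality for Hilbert–Schmidt operators gives
$$\frac1n\int_0^n\|\Pi(\lambda_c(s)-\theta)\|^2_{L^2(\mu)}\,ds\le\sqrt m\,\delta_n.$$
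Thus $D_n(m)\ge\sigma^2-\sqrt m\,\delta_n$.

Choose $n_0=1$ and $n_k\ge2n_{k-1}$ with $D_{n_k}(e^k)\ge\sigma^2/2$. Put $g=1$ on $[0,1)$ and $g=n_k$ on $[n_{k-1},n_k)$. Then $k/2\le L_{n_k}\le k$, so (3) holds and $h(F)\ge1$. ∎

## 4. Proof of Theorem 3

Put $\rho=\sigma^2/(2a)$. The ergodic theorem and (8) give
$$\int_1^r(\lambda_c-\theta)^2\frac{ds}g=(\sigma^2+o(1))L_r\quad\text{almost surely}.\tag{11}$$
A process of intensity $\gamma\lambda$ is again of the form (1). It has the same $h$ and $h_*$, and $\rho$ is replaced by $\gamma\rho$. We need one lemma.

**Lemma 5.** (Lower bound for the information) *Let $0\le\eta<1$. If $\eta>0$, define $k$ by $L_k=\eta L_n$. If $\eta=0$, put $k=0$ and $L_0=0$. Then the information density of $N|_{(k,n]}$ is at least*
$$\big(\min\{(1-\eta)\rho,\ h_*\}-o_P(1)\big)L_n.$$

### Proof of Lemma 5

The case $h_*=0$ follows from Lemma 2. Otherwise, by (I2), we may increase $a$, so it suffices to treat $(1-\eta)\rho<h_*$.

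Put $v_n(s)=\mathbf E[\lambda_c(s)\mid N|_{(k,s)}]$, which equals $\theta$ for $s\le k$. Let $r\to\infty$ in any way with $k\le r\le n$. By Lemma 2 and (11), the log-likelihood ratio of $N|_{(k,r]}$ against $Q_\theta$ is
$$\rho(L_r-L_k)+o_P(L_r)\le\{(1-\eta)\rho+o_P(1)\}L_r .$$
Take $(1-\eta)\rho<\kappa'<h_*$. Lemma 4 gives
$$\frac1r\int_0^r\mathbf E(\lambda_c-v_n)^2ds\ \ge\ D_r(e^{\kappa'L_r})-o(1)=\sigma^2-o(1).$$
But $\mathbf E(\lambda_c-v_n)^2=\sigma^2-\mathbf E(v_n-\theta)^2$. Therefore
$$\sup_{n\ge r}\ \frac1r\int_0^r\mathbf E(v_n-\theta)^2ds\to0\quad\text{as }r\to\infty,$$
and (8) gives $\mathbf E\|v_n-\theta\|_n^2\to0$. By the second statement of Lemma 2 and by (11), the information density is $\{(1-\eta)\rho+o_P(1)\}L_n$. ∎

### Proof of Theorem 3

The upper bound in (7) follows from Theorem 2 and from (11), which gives the error of the constant $\theta$. The lower bound follows from (9) and Lemma 5 with $\eta=0$.

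(a) Choose $\gamma>0$ with $(1+\gamma)\rho<h_*$. Let $N'$ be an additional process on $[0,n]$ of intensity $\gamma\lambda$, independent of $N$ given $x$. For an estimator $v_n$ based on $N$, define a law $Q$ for $(N,N')$ as follows. The first process has law $Q_\theta$. Given the first, the second is Poisson with intensity $\gamma(ag+v_n)$, with $v_n$ replaced by $B$ on $[0,1]$. Lemma 2 and (11) give
$$\ln\frac{dP_x}{dQ}=\Big\{\rho+\frac{\gamma\,\mathcal E_n}{2a}+o_P(1)\Big\}L_n .$$
By (I1), (I2) and Lemma 5 applied to $N+N'$, the left side is at least $\{(1+\gamma)\rho-o_P(1)\}L_n$. Hence $\mathcal E_n\ge\sigma^2-o_P(1)$.

(b) Choose $\gamma,\eta\in(0,1)$ with $\gamma(1-\eta)\rho>h$, and let $k$ be as in Lemma 5. Mark each point of $N$ independently with probability $\gamma$. Let $N^1$ consist of the marked points in $(k,n]$, and $N^2$ of the unmarked points in $(1,n]$. Given $x$, these are independent Poisson processes.

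By Theorem 2, (9) and (I2), the information density of the pair is at most $(h+o_P(1))L_n$. By Lemma 5, that of $N^1$ alone is at least $(h-o_P(1))L_n$. Their difference is the log-likelihood ratio between the law of $N^2$ given $x$ and its law given $N^1$. By Lemma 2 in reversed time, this difference equals
$$\Big\{\frac{1-\gamma}{2a}\|v-\lambda_c\|_n^2+o_P(1)\Big\}L_n,\qquad v(t)=\mathbf E\big[\lambda_c(t)\mid N^1,N^2|_{(t,n]}\big].$$
It follows that $\mathbf E\|v-\lambda_c\|_n^2\to0$. Averaging over the marks gives an estimator consistent on the window.

For $t\le k$, the value $v(t)$ uses only points after $t$. The interval $[\max(s,1),k]$ has weight $\eta-o(1)$, so it contains a nonrandom $t$ for which $\mathbf E(v(t)-\lambda_c(t))^2\to0$. By (5), applying this rule to $N^{s,t}$ and averaging over the randomization gives the required estimator of $\lambda_c(s)$. ∎

## 5. Proof of Theorem 4

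We identify $G$ with its adjoint image, a closed set of matrices acting on the Lie algebra $\mathfrak g$. The entries of $u_s$ are then polynomials in $s$. The flow is ergodic by Moore's theorem [24]. Normalize Haar measure to agree locally with $\mu$. For $K\subset G$ put
$$K_n=\{w:\ u_swu_{-s}\in K\text{ for }0\le s\le n\}.$$

Call a measurable set $A\subset\Omega$ *uniform* if $n^{-1}\int_0^n\delta_{u_sx}\,ds\to\mu$ weakly, uniformly in $x\in A$. By the ergodic theorem and Egorov's theorem, there are uniform sets of measure arbitrarily close to $1$. Write $\bar F=F-\theta$ and
$$c_n(x,x')=\frac1n\int_0^n\bar F(u_sx)\bar F(u_sx')\,ds .$$
We use two lemmas. The first is essentially contained in [12].

**Lemma 6.** (Volume) *For each compact neighbourhood $K$ of the identity, the Haar measure of $K_n$ lies between two positive multiples of $n^{-q}$ for all $n\ge1$.*

**Lemma 7.** (Correlated orbits are rare) *Let $F\in\mathcal F$ be continuous, let $A$ be uniform, and let $\delta>0$. There is $C$ such that*
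$$\mu\{x'\in A:|c_n(x,x')|>\delta\}\le Cn^{-q}\qquad\text{for all }x\in A,\ n\ge1 .$$

### Proof of Lemma 6

Let $V$ be the exponential of a small ball in $\mathfrak g$. In exponential coordinates, $V_n$ consists of the vectors that remain in this ball under $e^{s\operatorname{ad}Y}$ for $0\le s\le n$. In a Jordan block of size $j$, the first coordinate of the image is $\sum_{i<j}z_is^i/i!$. So, up to constants, the condition is $|z_i|\le n^{-i}$ for all $i<j$. This proves the lemma for $V$, and the lower bound for $K$.

For $w\in K_n$, the curve $t\mapsto u_{nt}wu_{-nt}$, $0\le t\le1$, is a polynomial of bounded degree with values in $K$. These curves form a totally bounded family in the uniform norm, uniformly in $n$. If the curves of $w$ and $w'$ are close enough, then $w'w^{-1}\in V_n$. Thus $K_n$ is covered by a bounded number of translates of $V_n$. ∎

### Proof of Lemma 7

*Step 1: joinings.* A *joining* is a probability on $\Omega\times\Omega$, invariant under $(u_s,u_s)$, with both marginals $\mu$. By Ratner's theorem [20], an ergodic probability measure for a unipotent flow on a lattice quotient is the invariant measure on a closed orbit of a closed connected subgroup containing the flow.

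For an ergodic joining, this subgroup of $G\times G$ projects onto both factors. By simplicity, it is either $G\times G$ or the graph of an automorphism fixing each $u_s$. In the second case, the orbit can be written as
$$\{(b\Gamma,\ c\,\beta(b)\Gamma):b\in G\}.$$
Here $\beta$ is an automorphism, $c\beta(u_s)c^{-1}=u_s$ for all $s$, and $\Gamma'=\Gamma\cap\beta^{-1}(\Gamma)$ has finite index $l$ in $\Gamma$.

By Borel's density theorem [24], $\beta$ is determined by its values at finitely many elements of $\Gamma'$. So only countably many $\beta$ occur. Given $\beta$, the element $c$ is unique up to left multiplication by the centralizer $Z=\{w\in G:wY=Y\}$. Fix one $c$ for each $\beta$, and put
$$\mathcal Y(b\Gamma)=\{c\,\beta(b\gamma)\Gamma:\gamma\in\Gamma\}.$$
This set has at most $l$ points, and $\mathcal Y(u_sx)=u_s\mathcal Y(x)$. Also
$$\mu\{x:\mathcal Y(x)\not\subset E\}\le l\,\mu(E^c)\tag{12}$$
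for Borel sets $E$, since $b\Gamma'\mapsto c\beta(b)\Gamma$ carries the invariant probability to $\mu$. Enumerate these maps as $\mathcal Y_1,\mathcal Y_2,\dots$. Every ergodic joining other than $\mu\otimes\mu$ is carried by $\{x'\in Z\mathcal Y_i(x)\}$ for some $i$.

We also note that the set $\Omega_0$ of points fixed by no nontrivial element of $Z$ has full measure. Indeed, for $\gamma\ne1$, the set $\{b:b\gamma b^{-1}\in Z\}$ is a proper real-analytic subset of $G$, because $Z$ contains no nontrivial normal subgroup of $G$.

*Step 2: a limit joining.* Suppose that the lemma fails, and put $K^j=\{w\in G:\|w\|\le j\}$. By Lemma 6, the set $\bigcup_{i\le j}(K^j)_n\mathcal Y_i(x)$ has measure $O(n^{-q})$ for each fixed $j$, uniformly in $x$. Hence there are $n_j\ge j$ and $x_j,x_j'\in A$ with
$$|c_{n_j}(x_j,x_j')|>\delta,\qquad x_j'\notin\bigcup_{i\le j}(K^j)_{n_j}\mathcal Y_i(x_j).\tag{13}$$
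Let $\nu_j$ be the law of $(u_sx_j,u_sx_j')$ for $s$ uniform on $[0,n_j]$. Since $A$ is uniform, a subsequence converges weakly to a joining $\nu$. By (13), $\nu\ne\mu\otimes\mu$.

Almost all ergodic components of $\nu$ are joinings. By Step 1 and (12), there are $\mathcal Y=\mathcal Y_i$ and compact sets $Z'\subset Z$, $E\subset\Omega_0$ such that
$$S=\{(x,zy):y\in\mathcal Y(x)\cap E,\ z\in Z'\}\quad\text{has}\quad\nu(S)>0.$$

*Step 3: polynomial divergence.* We contradict this by the linearization method of Dani and Margulis [6]. Fix $\varepsilon\in(0,1)$. Using Euclidean norms, put
$$p(w)=\frac{\|w\|^2}{M^2}+\frac{\|wY-Y\|^2}{\tau^2},\qquad\Phi=\{w\in G:p(w)\le1\},\qquad\Psi=\{w\in G:p(w)<\varepsilon\}.$$
Choose $M$ so large that $Z'\subset\Psi$.

Next choose $\tau>0$ and an open set $O\supset E$ so small that $w\mapsto wy$ is injective on $\Phi$ for every $y\in O$. If this were impossible, there would be $w_k\neq w_k'$ and $y_k$ with $w_ky_k=w_k'y_k$, converging to $w,w'\in Z$ and $y\in E$. Then $w=w'$, since $y\in\Omega_0$. So $w_k^{-1}w_k'\to1$, which contradicts the discreteness of $\Gamma$.

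The set $S'=\{(x,wy):y\in\mathcal Y(x)\cap O,\ w\in\Psi\}$ contains $S$. It is open, because $(b,w)\mapsto(b\Gamma,wc\beta(b)\Gamma)$ is an open map.

Fix a large $j$ and $y\in\mathcal Y(x_j)$. For each $w$ with $x_j'=wy$, the function $p_w(s)=p(u_swu_{-s})$ is a polynomial whose degree is at most a number $d$ depending only on $G$. Consider the pairs $(w,J)$ where $J$ is a component of $\{s\in[0,n_j]:p_w(s)\le1\}$ containing a time $s$ with $u_sy\in O$.

By (13), $J\ne[0,n_j]$, so $\max_Jp_w=1$. The Remez inequality gives
$$|\{s\in J:p_w(s)<\varepsilon\}|\le4\varepsilon^{1/d}|J|.$$
By injectivity, a time with $u_sy\in O$ lies in the interval of at most one pair. So none of these intervals is covered by the others. Consequently no point lies in three of them, and their total length is at most $2n_j$.

Summing over the pairs and over $y$, we obtain $\nu_j(S')\le8l\varepsilon^{1/d}$. Since $S'$ is open, $\nu(S)\le8l\varepsilon^{1/d}$. For small $\varepsilon$ this is a contradiction. ∎

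### Proof of Theorem 4

Since $\sqrt{D_n(m)}$ is Lipschitz in $F$, it suffices to prove the bounds $h\le q\le h_*$ for continuous compactly supported $F$.

Given $\varepsilon>0$, choose a symmetric compact neighbourhood $V$ of the identity with $|F(wy)-F(y)|\le\varepsilon$ for all $w\in V^2$ and all $y$. Choose a compact $K\subset G$ whose image in $\Omega$ has measure at least $1-\varepsilon$. By Lemma 6, a maximal family of disjoint sets $V_nb_i$ with $b_i\in K$ has $O(n^q)$ members. The sets $(V^2)_nb_i$ cover $K$. So the list $\{F(u_sb_i\Gamma)\}$ has error at most $\varepsilon^2+\varepsilon B^2$, and $h\le q$.

Now take a list of $m\le n^\kappa$ functions, where $\kappa<q$, and partition $\Omega$ according to the best element. Let $x,x'$ be conditionally independent samples from the same $\mu$-random cell. The conditional mean on a cell is at least as accurate as the element of the list. So the error of the list is at least $\sigma^2-\mathbf Ec_n(x,x')$. Applying Lemma 7 in each cell gives
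$$\mathbf Ec_n(x,x')\le\delta+B^2\{2\mu(A^c)+Cmn^{-q}\}.$$
Since $\delta$ and $\mu(A^c)$ are arbitrarily small, $h_*\ge q$. Also $h_*\le h$ when $\sigma^2>0$. The formula for $e(a)$ and parts (a) and (b) now follow from Theorem 3.

For (c) we use a truncated second moment, as in the theory of multiplicative chaos [2]. Let $P_0$ be the Poisson law with intensity $\lambda_0(s)=\theta+as$. Let $\Lambda_x(k)=dP_x/dP_0$ on $[0,e^k]$. Put
$$S_j(x,x')=\int_{e^{j-1}}^{e^j}\bar F(u_sx)\bar F(u_sx')\frac{ds}{\lambda_0(s)},\qquad j\ge1 .$$
If $r$ is the covariance function, the second moment of $S_j$ under $\mu\otimes\mu$ is at most $Ce^{-j}\int_0^{e^j}r^2\,ds$. This is $O(e^{-3\alpha j})$ for some $\alpha>0$. Let $J'$ be the last $j$ with $|S_j|>e^{-\alpha j}$, or $0$ if there is none. Chebyshev's inequality gives
$$(\mu\otimes\mu)(J'\ge j)\le Ce^{-\alpha j}.\tag{14}$$

We have $\rho=\sigma^2/(2a)<q$. Choose $\rho'\in(\rho,q)$, conjugate exponents $p,p'$ with $p\rho'<q$, and $\delta>0$ with $p'\delta<\alpha$. Fix $\varepsilon>0$ and a uniform set $A$ with $\mu(A^c)<\varepsilon$. Let $J$ be the last $j$ with $|S_j|>\delta$, or $0$ if there is none.

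Integration by parts gives $|S_j|\le(3/a)\sup|c_n|$, the supremum being over $n\in[e^{j-1},e^j]$. Moreover, $c_n$ is Lipschitz in $\ln n$. So Lemma 7, applied at a bounded number of values of $n$ for each $j$, gives
$$(\mu\otimes\mu)(A^2\cap\{J\ge j\})\le Ce^{-qj}.\tag{15}$$

Given $x$, the martingale term in the proof of Lemma 2 has independent increments of bounded variance over the intervals $(e^{j-1},e^j]$. The strong law and (11) therefore give $\ln\Lambda_x(j)/j\to\rho$ almost surely. For large $M$, the event
$$E_{x,k}=\{\Lambda_x(j)\le Me^{\rho'j}\text{ for all }0\le j\le k\}$$
thus has probability at least $1-\varepsilon$ under the joint law of $(x,N)$, for every $k$. Hence
$$\tilde\Lambda_k=\int_A\Lambda_x(k)\mathbf 1_{E_{x,k}}\,\mu(dx)$$
is within $2\varepsilon$ of $\int\Lambda_x(k)\,\mu(dx)$ in $L^1(P_0)$.

Put $i=\min(J,k)$. On $E_{x,k}$, bound $\Lambda_x(i)$ by $Me^{\rho'i}$. Under $P_0$, the variable $\Lambda_{x'}(i)$ has mean $1$. The product of the two likelihood ratios on $(e^{j-1},e^j]$ has mean $e^{S_j}$. By independence,
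$$\mathbf E_0\big[\Lambda_x(k)\Lambda_{x'}(k)\mathbf 1_{E_{x,k}}\big]\le M\exp\Big\{\rho'i+\sum_{i<j\le k}S_j\Big\}\le C\,e^{\rho'J+\delta J'}.$$
By (14), (15) and Hölder's inequality, the right side is integrable over $A^2$. So $\sup_k\mathbf E_0\tilde\Lambda_k^2<\infty$. Since $\varepsilon$ was arbitrary, the martingale $\int\Lambda_x(k)\,\mu(dx)$ is uniformly integrable.

The same is then true of $\int_{\Omega'}\Lambda_x(k)\,\mu(dx)$, for any $\Omega'$ of positive measure. Its limit is therefore positive with positive $P_0$-probability. For fixed $k$ and almost every realization, $\Lambda_x(k)$ is bounded above and away from zero, uniformly in $x$. So positivity of the limit is a tail event, and it has probability one by Kolmogorov's zero-one law. Thus the law of $N$ given $x\in\Omega'$ is equivalent to $P_0$.

Taking $\Omega'=\Omega$ proves the first assertion of (c). If $\lambda_c(s)$ had a consistent estimator, it would be almost surely a function of $N$. The laws of $N$ given $\lambda_c(s)>\theta$ and given $\lambda_c(s)\le\theta$ would then be mutually singular. But both are equivalent to $P_0$. ∎

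## 6. Proof of Theorem 5

We may assume $\theta>0$. We use the following classical facts [18].

- The equilibrium measure $\nu$ of a finite union of compact intervals has logarithmic potential equal to a constant $V$ on that set, and at most $V$ everywhere.
- We have $V\to\infty$ when these sets decrease to a set of capacity zero.
- The set where the logarithmic potential of a finite measure is infinite has capacity zero.

The use of equilibrium potentials below follows Carleson [4]. We also need the estimate, uniform in $\xi$ and $M\ge1$,
$$\int_1^Me^{i\xi r}\frac{dr}r=\min\{\ln M,\ \ln_+(1/|\xi|)\}+O(1).\tag{16}$$

Write $\hat w(\xi)=\int w(r)e^{i\xi r}dr$, and use the same notation for measures. The estimator $\int w(r)\{N(dr)-ar\,dr\}$ has MSE
$$\int|e^{-i\xi s}\hat w(\xi)-1|^2\,\Sigma(d\xi)+\int w(r)^2(\theta+ar)\,dr .\tag{17}$$
Adding a constant to the estimator changes only the contribution of $\xi=0$.

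Suppose that $\Sigma$ is carried by a set of capacity zero. Choose a compact symmetric set $E$ of capacity zero with $\Sigma(E^c)<\varepsilon$. Let $\nu$ be the equilibrium measure of the closed $\delta$-neighbourhood of $E$, where $\delta<1$. It is symmetric, so $\hat\nu$ is real. The function
$$U(\xi)=\int\ln_+(1/|\xi-\eta|)\,\nu(d\eta)$$
equals $V+O(1)$ on $E$ and lies in $[0,V+O(1)]$ everywhere, with constants depending only on $E$.

Put $w(s+r)=\hat\nu(r)/(Vr)$ for $1\le r\le M$, and $w=0$ elsewhere. By (16), as $M\to\infty$, the function $e^{-i\xi s}\hat w(\xi)$ stays bounded and approaches $U(\xi)/V$ up to an error $O(1/V)$. The second term of (17) is at most a constant times
$$V^{-2}\int_1^M\hat\nu(r)^2\frac{dr}r\le V^{-2}\Big\{\int U\,d\nu+O(1)\Big\}=O(1/V).$$
So the upper limit of (17) is at most $\varepsilon+O(1/V)$. Letting $\delta\downarrow0$, and then $\varepsilon\downarrow0$, gives the required estimators.

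Conversely, suppose that $\Sigma$ is carried by no set of capacity zero. For large $C$, its restriction $\Sigma'$ to the set
$$\Big\{\xi:\int\ln_+(1/|\xi-\eta|)\,\Sigma(d\eta)\le C\Big\}$$
is nonzero. This restriction has no atoms, and (16) gives $\int_1^\infty|\hat\Sigma'(r)|^2\,dr/r<\infty$. For every $w$,
$$\Sigma'(\mathbb R)=\int\big(1-e^{-i\xi s}\hat w(\xi)\big)\,\Sigma'(d\xi)+\int w(r)\,\hat\Sigma'(r-s)\,dr .$$
By the Cauchy–Schwarz inequality and (17), the right side is bounded by a constant times the square root of the MSE. The MSE of linear estimators is therefore bounded away from zero. ∎
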